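\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\bf R}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\eTF}{e_{\rm TF}}
\newcommand{\stm}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Scaling limit of many vicious Brownian discs in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ planar Brownian discs that start from a compact cluster and are conditioned not to collide up to time $T$. Put $L=\log(T/\sqrt N)$. When $L\to\infty$ and $L=O(N)$, we find the logarithm of the survival probability to leading order. For $\log T\ll N\ll T^2$ it is $-\frac43N^{3/2}\sqrt L$, and in this range we also prove a large deviation principle for the time-dependent particle density. At times $t$ comparable with $T$ the typical density is an inverted paraboloid of radius $2(N/L)^{1/4}\sqrt{t(2T-t)/T}$. If $J$ is the rate function of the density at time $T$, the rate function at time $t$ lies between $(2-t/T)J$ and $2J$. This is a planar counterpart of the GUE to GOE transition of vicious walkers on the line. For smooth bulk perturbations of small amplitude and short wavelength, $J$ is asymptotically a Coulomb energy with potential $1/r$.
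\end{abstract}

\maketitle

\section{INTRODUCTION}

Fisher's vicious walkers are independent random walkers conditioned not to meet during a given time interval \cite{Fis84}. On the line the model is solved by determinants, and Katori and Tanemura \cite{KT02} used them to identify its diffusion scaling limit with the two-matrix model of Pandey and Mehta \cite{PM83}. In their description, $N$ walkers issued from one point and conditioned on $(0,T]$ spread on the length scale
\begin{equation}
\kappa(t)=\sqrt{t(2T-t)/T},
\end{equation}
while the law of the positions passes from the Gaussian unitary ensemble (GUE) at $t\ll T$ to the orthogonal one (GOE) at $t=T$. These are logarithmic gases with $\beta=2$ and $\beta=1$. For large $N$ both have a semicircular density, and their large deviation rate functions are in the ratio two to one \cite{BG97}. So a contact interaction generates a long-ranged one, whose strength is halved at the end of the time interval. One would like to know whether these effects survive the loss of exact solvability.

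The plane is the natural place to ask. It is the upper critical dimension of the model, and world lines of planar walkers describe flux lines in superconductors \cite{Nel88}. Walkers can pass around one another there, and no determinantal formula is known. For fixed $N$ the renormalization group gives a survival probability of order $(\log T)^{-N(N-1)/2}$ \cite{MB93,CK03}. This was proved for lattice walks by Cox, Merle and Perkins \cite{CMP10}, with a second proof in \cite{LTZ18}. Lower bounds that also cover Brownian discs are in \cite{Gau09}. We know of no sharp result in which $N$ grows with $T$, although collective behavior appears only then.

Here we treat Brownian discs of unit diameter that start from a cluster of radius $O(\sqrt N)$. Put
$$
L=\log(T/\sqrt N).
$$
In the whole range $\log T\ll N\ll T^2$ we prove the following.

(i) The survival probability is $\exp\{-(\frac43+o(1))N^{3/2}\sqrt L\}$. Theorem 1 also gives the crossover formula for $N$ of order $\log T$.

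(ii) At times comparable with $T$, the positions divided by $(N/L)^{1/4}\kappa(t)$ have the limiting density
\begin{equation}
\rho_*(z)=\frac{(4-|z|^2)_+}{8\pi}.
\end{equation}
The time-dependent density obeys a large deviation principle at speed $N^{3/2}/\sqrt L$, with an explicit action (Theorem 2).

(iii) The rate function of the density at time $t$ decreases from $2J$ to $J$ as $t/T$ goes from $0$ to $1$ (Theorem 3).

(iv) On small, short-wavelength perturbations in the bulk, $J$ is asymptotically the energy of planar charges with the three-dimensional Coulomb potential (Theorem 4).

A lens transformation turns the walkers into a harmonically trapped hard-disc gas in imaginary time, with shrinking discs. Such transformations are classical; see \cite{BW04} for walkers on the line and \cite{PR97} for the planar Bose gas. Our static input is the ground state energy of this gas, due to Lieb, Seiringer and Yngvason \cite{LY01,LSY01}. Ground state energies govern Brownian systems in a fixed trap when time tends to infinity first \cite{ABK06}. Our problem needs more, because the operator changes with time, $N$ and $T$ diverge together, and the speed in (ii) is smaller than the exponent in (i) by a factor of order $L$. The main new tool is a connection lemma, which joins two configurations with the same macroscopic density at negligible cost. It combines optimal matchings on a sequence of scales with the Lov\'asz local lemma. A convexity argument recovers the factor $L$.

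The action in (ii) is the planar analogue of the one-dimensional action of Matytsin \cite{Mat94} and Guionnet and Zeitouni \cite{GZ02}. The form of (iv) agrees with the phonon heuristics of Reatto and Chester for Bose ground states \cite{RC67}.

\section{MODEL AND FEYNMAN--KAC REPRESENTATION}

\subsection{Change of scale}

Let $X_1,\dots,X_N$ be independent standard planar Brownian motions. Their starting points satisfy
\begin{equation}
|x^0_i-x^0_j|\ge2\quad(i\ne j),\qquad |x^0_i|\le C_0\sqrt N,
\label{start}
\end{equation}
with $C_0$ fixed. Let $\tau$ be the first time at which $|X_i-X_j|\le1$ for some $i\ne j$, and put ${\cal N}_N(T)=P(\tau>T)$. We assign the labels at random, so that all densities are symmetric. Limits are taken along sequences of $(N,T,x^0)$.

Set $s=\frac12\log\frac{t}{2T-t}\in(-\infty,0]$ and $Y(s)=X(t)/\kappa(t)\in\R^{2N}$. Then $ds=dt/\kappa^2$, $\kappa=\sqrt T/\cosh s$, and $dY=dB+(\tanh s)Y\,ds$ with $B$ a Brownian motion. The discs now have the decreasing diameter $a_s=\cosh s/\sqrt T$, and we write
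$$
\ell(s)=\log\frac1{a_s^2\sqrt N}=L-2\log\cosh s .
$$
By the formulas of Girsanov and It\^o, the law of $Y$ on $[s,s']$ has the density
$$
\frac{G_{s'}(Y(s'))}{G_s(Y(s))}\exp\Big(-\frac12\int_s^{s'}|Y|^2\Big),\qquad
G_s(y)=(\cosh s)^{-N}e^{(\tanh s)|y|^2/2},
$$
with respect to Brownian motion. Let $g_s$ be the density of $Y(s)$ on the event of survival up to that time, divided by $G_s$. Since $G_0=1$, every set $O$ of paths on $[s,0]$ satisfies
\begin{equation}
P(Y\in O,\ \tau>T)=\int g_s(y)\,E_y\Big[e^{-\frac12\int_s^0|B|^2};\ B\in O,\ \mbox{no collision}\Big]dy .
\label{FK}
\end{equation}
We call the right side the weight of $O$. In particular ${\cal N}_N(T)=\|g_0\|_1$.

For a fixed diameter $a$, let $H=-\frac12\Delta+\frac12|y|^2$ with Dirichlet conditions where two discs touch. Write $\cQ$ for its quadratic form, $E_N(a)$ for its lowest eigenvalue, and $k_t$ for the kernel of $e^{-tH}$. There is a nonnegative symmetric ground state. On $[s,s']$ the propagator of $g$ lies pointwise between the semigroups for the diameters $a_s$ and $a_{s'}$. For the operator $H_0$ without discs,
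\begin{equation}
e^{-\eta H_0}1=(\cosh\eta)^{-N}e^{-(\tanh\eta)|y|^2/2},\qquad\mbox{so}\qquad
\|g_0\|_1\le C_\eta^N\|g_{-\eta}\|_2 .
\label{free}
\end{equation}

\stm{Lemma 1}{For $s<s'\le0$, the function $g_{s'}$ belongs to the form domain for the diameter $a_{s'}$, and
$$
\frac{\cQ(g_{s'})}{\|g_{s'}\|_2^2}\le\frac{\log\|g_s\|_2-\log\|g_{s'}\|_2}{s'-s}.
$$}

\pf For fixed $H$, the function $t\mapsto\log\|e^{-tH}f\|_2$ is convex, and its derivative is minus the Rayleigh quotient of $e^{-tH}f$. Shrinking the discs does not change this quotient. The claim therefore holds when the diameter is a nonincreasing step function. Let such step functions decrease uniformly to $a_\cdot$. The resulting functions increase to $g_{s'}$ in $L^2$, and the closed form $\cQ$ is lower semicontinuous. \done

\subsection{Ground state energies}

Call a sequence $(N,\ell,b)$ {\it dilute} if $\ell\to\infty$, $\ell=O(N)$ and $\log(1/Nb^2)\sim\ell$. Put
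$$
\hbar=\sqrt{\ell/N},\qquad S=N/\hbar,\qquad
H^U=\sum_{i=1}^N\Big(-\frac\hbar2\Delta_i+\frac{U(z_i)}\hbar\Big),
$$
where $H^U$ acts on discs of diameter $b$. If $a^2\sqrt N=e^{-\ell+O(1)}$, the change of variables $z=\sqrt\hbar\,y$ turns $H$ into $H^{U_0}$, where $U_0(z)=|z|^2/2$ and $b=\sqrt\hbar\,a$, and the sequence is dilute. We keep the notation $H$, $\cQ$, $k_t$ in these variables. Constants may depend on the bound for $\ell/N$. Define
\begin{align}
e(\gamma)&=\inf_{\|\phi\|_2=1}\int_{\R^2}\Big(\frac12|\nabla\phi|^2+\frac12|y|^2\phi^2+2\pi\gamma\phi^4\Big),\\
\eTF(U)&=\min_{\rho\ge0,\,\int\rho=1}\int(U\rho+2\pi\rho^2)=\max_c\Big\{c-\frac1{8\pi}\int(c-U)_+^2\Big\}.
\label{TF}
\end{align}
The minimizer in (\ref{TF}) is $(c-U)_+/4\pi$ for the optimal $c$. For $U_0$ we get $c=2$, the minimizer $\rho_*$, and $\eTF(U_0)=4/3$.

We use two results of \cite{LSY01}, written here in our units. First, by their Theorems 1.1 and 1.3 and Lemma 2.3, together with monotonicity in $a$,
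\begin{equation}
E_N(a)\sim N\,e(N/\ell)\qquad\mbox{if}\quad \ell=\log(1/a^2\sqrt N)\to\infty,\quad \ell=O(N),
\label{LSY}
\end{equation}
and $e(\gamma)\sim\frac43\sqrt\gamma$ as $\gamma\to\infty$. Second, consider a dilute sequence with $\hbar\to0$. Let $U$ be locally Lipschitz, homogeneous of positive degree, and positive away from $0$. By their Theorems 1.3 and 1.4, $S^{-1}\inf{\rm spec}\,H^U\to\eTF(U)$, and the one-particle marginal of the ground state converges weakly to the minimizer in (\ref{TF}).

\stm{Lemma 2}{Consider a dilute sequence with $\hbar\to0$.

(a) Let $Q$ be a fixed square and $n/N\to q>0$. The lowest Dirichlet eigenvalue $D(n,Q)$ of $-\frac\hbar2\Delta$ for $n$ discs centered in $Q$ satisfies $D(n,Q)/S\to2\pi q^2/|Q|$.

(b) If $U$ is continuous and tends to $+\infty$, then $\liminf S^{-1}\inf{\rm spec}\,H^U\ge\eTF(U)$.}

\pf We use the localization formula
\begin{equation}
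\sum_\alpha\int|\nabla(\chi_\alpha\psi)|^2=\int|\nabla\psi|^2+\int\psi^2\sum_\alpha|\nabla\chi_\alpha|^2,\qquad \sum_\alpha\chi_\alpha^2=1 .
\label{IMS}
\end{equation}
When the $\chi_\alpha$ are products over the particles of a fixed one-particle partition, the last term is $O(N)$. It contributes $o(S)$ to the energy.

(a) Take $U(z)=\|z\|_\infty^p$ and $Q_c=(-c,c)^2$. As $p\to\infty$, $\eTF(U)\to\pi/2$ and the support of the minimizer tends to $\overline{Q_1}$. For $c<1$ we have $\inf{\rm spec}\,H^U\le D(N,Q_c)+c^pS$. Hence $\liminf D(N,Q_c)/S\ge\pi/2$.

For $c>1$ and large $p$, localize the ground state with two one-particle functions. Take the first supported in $Q_c$ and equal to $1$ near the support of the minimizer. By the convergence of the marginal, the pieces that put at least $(1-\eta)N$ particles in $Q_c$ have total squared norm $1-o(1)$. Since $D(n,Q_c)$ increases with $n$, we get $\limsup D(\lfloor(1-\eta)N\rfloor,Q_c)/S\le\pi/2$. A sequence stays dilute when $N$ and $b$ are multiplied by constants. Rescaling, and letting $c\to1$ and $\eta\to0$, proves (a).

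(b) Take the optimal $c$ in (\ref{TF}). Cover $\{U\le c\}$ by finitely many small, slightly overlapping squares $Q$, and localize to these squares and to $\{U>c\}$. On a piece with $n_Q$ particles in $Q$, the operator $H^U-cS$ is at least
$$
\sum_Q\Big[D(n_Q,Q)-S\frac{n_Q}N\sup_Q(c-U)_+\Big]\ge-\frac S{8\pi}\sum_Q|Q|\sup_Q(c-U)_+^2-o(S).
$$
Here (a) gives an error uniform in $0\le n_Q\le N$, by passing to subsequences. Now refine the cover. \done

\subsection{Regular configurations and their connection}

For $x\in\R^{2N}$ write $\mu_x$ for its empirical probability measure and $\delta_i=\min_{j\ne i}|x_i-x_j|$. Let $d_2$ be the quadratic Wasserstein distance. Given $(N,\ell,b)$, call $x$ {\it $K$-regular} if all $\delta_i>b$ and
\begin{equation}
\sum_i|x_i|^2\le KN,\qquad \sum_i(\delta_i-b)^{-2}\le KN^2\ell,\qquad
\#\{i:|x_i-z|\le d\}\le K(1+N\sqrt d)
\label{reg}
\end{equation}
for all $z\in\R^2$ and $d>0$.

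\stm{Lemma 3}{For each $K_0$ there is $K$ such that the following holds eventually along a dilute sequence. Let $\psi\ge0$, $\|\psi\|_2=1$ and $\cQ(\psi)\le K_0S$. Let $\cG(\psi)$ be the set of $K$-regular configurations at which $0<\psi\le(2+1/\hbar)^{KN}$. Then $\int_{\cG(\psi)}\psi^2\ge3/4$.}

\pf We have $\int|x|^2\psi^2\le2K_0N$ and $\int|\nabla\psi|^2\le2K_0N^2/\ell$. The first bound and Markov's inequality handle the first condition in (\ref{reg}).

As in Dyson's lemma \cite{Dys57,LY01}, fix all particles except the $i$th, and use polar coordinates in their Voronoi cells. On each ray $\psi$ vanishes for $r\le b$. The Hardy and Cauchy--Schwarz inequalities in the variable $\log(r/b)$ give
\begin{equation}
\int\frac{\psi^2}{\delta_i^2\log^2(\delta_i/b)}\le4\int|\nabla_i\psi|^2,\qquad
\int_{\delta_i\le D}\psi^2\le\frac{D^2}2\log_+\frac Db\int|\nabla_i\psi|^2 .
\label{Hardy}
\end{equation}
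Distinguishing whether $\delta_i\le N^{-1/2}$, we find $(\delta_i-b)^{-2}\le C\ell^2\delta_i^{-2}\log^{-2}(\delta_i/b)+CN$. So the second sum in (\ref{reg}) has mean $O(N^2\ell)$.

Let $d\le1$ be dyadic, $n=K(1+N\sqrt d)$ and $D=6d/\sqrt n$. For large $K$ we have $D\le N^{-1/2}$. If a disc of radius $d$ contains at least $n$ points, comparison of areas shows that at least $n/2$ of them have $\delta_i\le D$. By (\ref{Hardy}) this has probability at most $CD^2N^2/n\le Cd/K^2$. Summing over dyadic $d$ and doubling $K$ handles the third condition, which is trivial for $d\ge1$.

Finally, the logarithmic Sobolev inequality \cite[Theorem 8.14]{LL01} gives
$$
\int\psi^2\log\psi^2\le\frac{\hbar^2}\pi\int|\nabla\psi|^2-2N(1+\log\hbar)\le CN\log(2+1/\hbar).
$$
The negative part of the integrand is at most $\pi|x|^2\psi^2+e^{-\pi|x|^2}$, whose integral is $O(N)$. Markov's inequality for $\log_+\psi$ completes the proof. \done

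Suppose that $\psi$ is a normalized nonnegative ground state, of energy $E$, of a symmetric Feynman--Kac kernel $k_t$. Then $e^{tE}\psi(x)k_t(x,x')\psi(x')$ is a probability density with both marginals $\psi^2$. Hence, if $\cG$ and $\cG'$ have $\psi^2$-measure at least $3/4$ and $\psi\le(2+1/\hbar)^{KN}$ on both,
\begin{equation}
\int_{\cG}\int_{\cG'}k_t\ge\frac12(2+1/\hbar)^{-2KN}e^{-tE}.
\label{wait}
\end{equation}

We also need a bound for a single planar Brownian motion $B$ with generator $\frac\hbar2\Delta$. If $\gamma(0)=B(0)$ and $\varrho$ is smooth and nondecreasing, then
\begin{equation}
P\big(|B-\gamma|<\varrho\mbox{ on }[0,t]\big)\ge\exp\Big\{-\int_0^t\Big(\frac{|\dot\gamma|^2}{2\hbar}+\frac{3\hbar}{\varrho^2}\Big)\Big\}.
\label{tube}
\end{equation}
Indeed, the Cameron--Martin formula and symmetry reduce this to $\gamma=0$. The first Dirichlet eigenfunction $\phi$ of the unit disc decreases radially and has eigenvalue less than $6$. So $\phi(B/\varrho)\exp\int3\hbar\varrho^{-2}$, stopped at the exit time, is a submartingale, which gives (\ref{tube}).

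The following connection lemma is proved in the Appendix.

\stm{Lemma 4}{For each $K$ there are $C$ and $\lambda_*>0$ with the following property. Fix $0<\lambda\le\lambda_*$ and $0<w\le2\sqrt K$. Eventually along a dilute sequence there is a time $t_*\le C\lambda$ such that all $K$-regular $x,x'$ with $d_2(\mu_x,\mu_{x'})\le w$ satisfy
\begin{equation}
\frac1{N!}\sum_{\pi}k_{t_*}(x,\pi x')\ge\exp\Big\{-CS\Big(\lambda^{1/4}+\frac w\lambda\Big)-CN\log\Big(2+\frac1\hbar\Big)\Big\}.
\label{conn}
\end{equation}
The sum is over permutations of the labels. The bound remains true if we count only paths whose empirical measure stays within $d_2$-distance $w+C\lambda$ of $\mu_x$.}

Thus, if a symmetric function $f\ge0$ has mass $m$ on such configurations $x$, then $e^{-t_*H}f(x')$ is at least $m$ times the right side of (\ref{conn}).

\section{SURVIVAL PROBABILITY}

\subsection{Asymptote of ${\cal N}_N(T)$}

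\stm{Theorem 1}{Assume (\ref{start}), $L\to\infty$ and $L=O(N)$. Then
\begin{equation}
-\log{\cal N}_N(T)\sim\frac N2\int_0^L\big(e(N/\ell)-1\big)\,d\ell .
\label{surv}
\end{equation}
If moreover $N/L\to\infty$, then $-\log{\cal N}_N(T)\sim\frac43N^{3/2}\sqrt L$.}

Since $e(\gamma)=1+\gamma+o(\gamma)$ for small $\gamma$, the right side of (\ref{surv}) behaves like $\frac12N^2\log(L/N)$ for large $L/N$. This is consistent with the law for fixed $N$.

\medskip
\pf Put $\Lambda(\ell)=\frac N2\int_0^\ell e(N/u)\,du$. We show that, when $\ell(s)/L$ stays away from $0$,
\begin{equation}
\log\|g_s\|_2=NL/2-\Lambda(\ell(s))+o(N^{3/2}\sqrt L),
\label{norm}
\end{equation}
and that the same formula with $s=0$ holds for $\log\|g_0\|_1$. This suffices, because the right side of (\ref{surv}) is of exact order $N^{3/2}\sqrt L$.

Fix a small $\varepsilon>0$. Choose $\log L=\ell_0<\dots<\ell_n=\ell(s)$ with successive ratios in $[1+\varepsilon,1+2\varepsilon]$. Define $s_k$ by $\ell(s_k)=\ell_k$, and put $E_k=E_N(a_{s_k})$ and $S_k=N^{3/2}/\sqrt{\ell_k}$. The results above hold along arbitrary sequences, hence uniformly in $k$. We have
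$$
s_{k+1}-s_k=\tfrac12(\ell_{k+1}-\ell_k)+O(1),\qquad E_k=O(S_k),\qquad \sum_kS_k=O(N^{3/2}/\varepsilon).
$$
Since $e(\gamma)$ increases and $e(\gamma)/\gamma$ decreases, (\ref{LSY}) gives
\begin{equation}
\sum_k(s_{k+1}-s_k)E_{k+j}=\Lambda(\ell(s))+O(\varepsilon N^{3/2}\sqrt L),\qquad j=0,1 .
\label{sums}
\end{equation}
Let $t_0$ be the time corresponding to $s_0$. Then $t_0\le\kappa(t_0)^2=\sqrt Ne^{\ell_0}\le2t_0$.

{\it Upper bound.} Ignoring collisions, $g_{s_0}(y)$ is at most the average over labelings of
$$
(\cosh s_0)^N\Big(\frac{\kappa^2}{2\pi t_0}\Big)^N\exp\Big(-\frac{|y|^2}2+\frac{\kappa\,y\cdot x^0}{t_0}-\frac{|x^0|^2}{2t_0}\Big),\qquad\kappa=\kappa(t_0).
$$
As $|x^0|^2=O(N^2)$, we get $\log\|g_{s_0}\|_2\le NL/2+O(N^{3/2})$. The propagator on $[s_k,s_{k+1}]$ has norm at most $\exp\{-(s_{k+1}-s_k)E_{k+1}\}$. With (\ref{sums}) and (\ref{free}), this gives both upper bounds.

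{\it Lower bound.} Up to time $t_0$, keep $X_i$ within $r(t)/4$ of $r(t)x_i^0$, where $r(t)^2=1+t/\sqrt{N\ell_0}$. No collision occurs. By (\ref{tube}) with unit diffusivity, the probability is at least $\exp(-CN^{3/2}\ell_0^{3/2})$. In the $z$ variables belonging to $\ell_0$, the final configuration is bounded and has mutual distances at least $c/\sqrt N$. It is therefore regular.

Let $m_k$ be the mass of $g_{s_k}$ on the configurations that are $K'$-regular in the variables belonging to $\ell_k$, where $K'$ is a large constant. Since $G_{s_0}\le(\cosh s_0)^{-N}$, we have shown that $\log m_0\ge NL/2-o(N^{3/2}\sqrt L)$.

On $[s_k,s_{k+1}]$ keep the diameter at its largest value $a_{s_k}$, and let $\psi_k$ be the ground state. Use Lemma 4, with $\lambda=\lambda_*$ and $w=2\sqrt{K'}$, to reach every point of $\cG(\psi_k)$. Use (\ref{wait}) for the rest of the interval. A $K$-regular configuration at level $k$ is $2K$-regular at level $k+1$, so for $K'\ge2K$,
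$$
m_{k+1}\ge m_k\exp\{-(s_{k+1}-s_k)E_k-CS_k\}.
$$
Finally $\|g_s\|_1\ge m_n$. Also $\|g_s\|_2\ge m_ne^{-CS_n}$, because the regular configurations have $y$-volume at most $(C/\hbar)^N$. Apply (\ref{sums}) and let $\varepsilon\to0$. \done

\subsection{The surviving state is almost a ground state}

In the rest of the main text we assume (\ref{start}) and
\begin{equation}
L\to\infty,\quad N/L\to\infty,\qquad\mbox{that is,}\qquad \log T\ll N\ll T^2 .
\label{range}
\end{equation}
We take $\ell=L$, so that $\hbar\to0$ and $S=N^{3/2}/\sqrt L$. We regard $g_s$ as a density in $z=\sqrt\hbar\,y$. This changes its $L^2$ norm by a factor $e^{o(S)}$, since $N\log(1/\hbar)=o(S)$.

\stm{Lemma 5}{Fix $M\ge0$ and let $\psi=g_{-M}/\|g_{-M}\|_2$. Then $\cQ(\psi)/S\to4/3$, and $d_2(\mu_z,\rho_*)\to0$ in $\psi^2$-probability. Moreover
\begin{equation}
{\cal N}_N(T)=\|g_{-M}\|_2\exp\{-\tfrac43MS+o(S)\}.
\label{ratio}
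\end{equation}}

\pf Apply Lemma 1 with $s'=-M$ and $\ell(s)=(1-\varepsilon)L$. By (\ref{norm}),
$$
\limsup\frac{\cQ(\psi)}S\le\frac43\cdot\frac{2(1-\sqrt{1-\varepsilon})}\varepsilon .
$$
Let $\varepsilon\to0$. Lemma 2(b) gives the opposite inequality.

Let $\phi$ be continuous and of at most quadratic growth. Taking $c=2$ in (\ref{TF}) shows that $\eTF(U_0\pm\varepsilon\phi)\ge\frac43\pm\varepsilon\langle\phi,\rho_*\rangle-o(\varepsilon)$. By Lemma 2(b), the mean of $F=\langle\phi,\mu_z\rangle$ therefore tends to $\langle\phi,\rho_*\rangle$ in every normalized state of energy $(\frac43+o(1))S$.

Now take $\phi\in C_c^\infty$ with $|\phi|\le1/2$. By (\ref{IMS}), the energies of the two functions $\psi\sqrt{(1\pm F)/2}$ add up to $\cQ(\psi)+o(S)$. Each has squared norm at least $1/4$, so after normalization each has energy $(\frac43+o(1))S$. The convergence of the mean of $F$ in these states shows that its variance under $\psi^2$ tends to $0$. Thus $\mu_z\to\rho_*$ weakly in probability. The mean of $\langle(|z|^2-4)_+,\mu_z\rangle$ also tends to $0$, so the convergence holds for $d_2$.

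The upper bound in (\ref{ratio}) follows from (\ref{free}) and Lemma 2(b), on letting $\eta\to0$. For the lower bound, the spectral Jensen inequality at the largest diameter gives $\|g_0\|_2\ge e^{-M\cQ(\psi)}\|g_{-M}\|_2$. Lemma 3, applied to $g_0/\|g_0\|_2$, gives $\|g_0\|_1\ge e^{-o(S)}\|g_0\|_2$. \done

\section{SCALING LIMIT AND LARGE DEVIATIONS}

Let $\mu^N_s$ be the empirical measure of the points
$$
Z_i(s)=\frac{X_i(t)}{(N/L)^{1/4}\kappa(t)},\qquad s=\frac12\log\frac t{2T-t}.
$$
Let ${\cal P}$ be the space of probability measures on $\R^2$ with the weak topology. We give $C((-\infty,0],{\cal P})$ the topology of locally uniform convergence. Put
$$
\cE(\rho)=\int\Big(\frac{|z|^2}2\rho+2\pi\rho^2\Big),\qquad \cF=\cE-\frac43,
$$
with the value $+\infty$ if $\rho$ has no density. Expanding around $\rho_*$ gives
\begin{equation}
\cF(\rho)=2\pi\|\rho-\rho_*\|_2^2+\int\big(|z|^2/2-2\big)_+\,\rho .
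\label{F}
\end{equation}
Define the action
\begin{equation}
\cA(\mu)=\inf\Big\{\int_{-\infty}^0\Big(\frac12\|v_s\|^2_{L^2(\mu_s)}+\cF(\mu_s)\Big)ds:\ \partial_s\mu+{\rm div}(v\mu)=0\Big\}.
\label{action}
\end{equation}

\stm{Theorem 2}{Assume (\ref{start}) and (\ref{range}). Conditionally on $\tau>T$, the path $\mu^N$ satisfies a large deviation principle in $C((-\infty,0],{\cal P})$ with speed $S=N^{3/2}/\sqrt L$ and good rate function $\cA$. In particular, for every $\eta>0$ the rescaled empirical measure converges in probability to $\rho_*$, uniformly in $\eta T\le t\le T$.}

The last assertion follows from the first, since $\cA$ vanishes only on the constant path $\rho_*$. For the first, it is enough to prove exponential tightness and the upper and lower bounds on small neighborhoods of each path.

We use the following facts on optimal transport \cite{McC97,AGS08}. A solution of the continuity equation satisfies $d_2(\mu_s,\mu_{s'})\le\int_s^{s'}\|v\|$. Two densities $\rho_0,\rho_1$ of finite energy are joined by the geodesic $\rho_u=((1-u)\,{\rm id}+u\Theta)_\#\rho_0$, where $\Theta$ is the monotone optimal map. Along it,
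\begin{equation}
\cE(\rho_u)\le(1-u)\cE(\rho_0)+u\,\cE(\rho_1)-\tfrac12u(1-u)\,d_2(\rho_0,\rho_1)^2 .
\label{convex}
\end{equation}
Taking $\rho_0=\rho_*$ and $u\to0$ gives $\cF(\rho)\ge\frac12d_2(\rho,\rho_*)^2$.

\subsection{Tightness and upper bound}

Fix $M>0$. By (\ref{FK}), (\ref{ratio}) and the Cauchy--Schwarz inequality, a set $O$ of paths on $[-M,0]$ has conditional probability at most
$$
e^{\frac43MS+o(S)}\Big(\int E_z\big[e^{-\hbar^{-1}\int_{-M}^0|Z|^2};\,O\big]\,dz\Big)^{1/2},
$$
where $Z$ is now a free Brownian motion with generator $\frac\hbar2\Delta$. The measure in parentheses has total mass $(C\hbar)^N$. After normalization it is the law of $(\sqrt\hbar\,\xi_i)_{i\le N}$, where the $\xi_i$ are independent copies of a fixed Gaussian process with $C^{1/3}$ paths. By Fernique's theorem, the event $\sum_i\|Z_i\|_{C^{1/3}}^2>KN$ has measure at most $e^{-cKS+o(S)}$. Outside this event $\mu^N$ lies in a fixed compact set of paths on $[-M,0]$. As $M$ is arbitrary, exponential tightness follows.

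Fix $0<\eta<M$. Let $u_s(z)$ be smooth and compactly supported in $z$. Let $V_s\in C_c(\R^2)$ be piecewise constant in $s$. Consider the continuous functional
$$
\Phi(\mu)=\langle u_{-\eta},\mu_{-\eta}\rangle-\langle u_{-M},\mu_{-M}\rangle-\int_{-M}^{-\eta}\big\langle\partial_su+\tfrac12|\nabla u|^2-V_s,\ \mu_s\big\rangle\,ds .
$$
Insert $e^{S\Phi}$ in (\ref{FK}), and replace the diameter by its smallest value. Put ${\cal U}=\hbar^{-1}\sum_iu_s(z_i)$. On $[-M,-\eta]$ the weighted density $f$ starts from $g_{-M}$ and solves
$$
\partial_sf=-e^{\cal U}He^{-{\cal U}}f+\hbar^{-1}\sum_i\big(V_s-\tfrac12|\nabla u_s|^2\big)(z_i)\,f .
$$
Since $\langle f,e^{\cal U}He^{-{\cal U}}f\rangle=\cQ(f)-\frac\hbar2\int|\nabla{\cal U}|^2f^2$, the terms containing $u$ cancel:
$$
\frac12\frac d{ds}\|f\|_2^2=-\langle f,H^{U_0-V_s}f\rangle .
$$
Lemma 2(b), Fatou's lemma, (\ref{free}) and (\ref{ratio}) now yield
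$$
\limsup\frac1S\log E\big[e^{S\Phi(\mu^N)}\,\big|\,\tau>T\big]\le\frac43M-\int_{-M}^{-\eta}\eTF(U_0-V_s)\,ds .
$$
By Chebyshev's inequality, the local upper bound at $\mu$ holds with the rate
\begin{equation}
\sup_{M,\eta,u,V}\Big\{\Phi(\mu)+\int_{-M}^{-\eta}\eTF(U_0-V_s)\,ds-\frac43M\Big\}.
\label{dual}
\end{equation}

The suprema over $u$ and $V$ separate. As in \cite{DG87}, the Riesz representation theorem identifies the first with the infimum of $\frac12\int_{-M}^{-\eta}\|v_s\|^2ds$ over solutions of the continuity equation. For the second, $\cE$ is convex with compact sublevel sets, so convex duality gives
$$
\cE(\rho)=\sup_{V\in C_c}\{\langle V,\rho\rangle+\eTF(U_0-V)\}.
$$
A countable family of $V$ containing $0$ suffices, and each term is continuous along $\mu_s$. By monotone convergence the second supremum is $\int_{-M}^{-\eta}\cE(\mu_s)\,ds$. Letting $M\to\infty$ and $\eta\to0$ shows that (\ref{dual}) equals $\cA(\mu)$. This also proves that $\cA$ is lower semicontinuous. Its goodness will follow from exponential tightness and the lower bound.

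\subsection{Lower bound}

Since $\hbar\to0$, choosing first $\lambda$ and then $w$ in Lemma 4 gives the following statement.

\medskip
\noindent$(*)$ For all $K_0$ and $\varepsilon'>0$ there is $w>0$ with this property. Any two configurations that are regular with the constant of Lemma 3, and are within distance $w$, are connected with symmetrized kernel at least $e^{-\varepsilon'S}$. The connection takes a common time at most $\varepsilon'$, and moves the empirical measure by at most $\varepsilon'$.
\medskip

Let $\cA(\mu)<\infty$, let $O$ be a neighborhood of $\mu$ determined by a bounded time interval, and let $\varepsilon$ be small. We approximate $\mu$ by rigid motions of small boxes, separated by connections.

{\it Step 1: a geodesic polygon.} Let $w_0$ be given by $(*)$ for $K_0=2$ and $\varepsilon'=\varepsilon$. Since $\cF(\mu_s)$ is integrable, we can choose $M\ge1$ such that $O$ is determined by $[-M,0]$, $\cE(\mu_{-M})<3/2$ and $d_2(\mu_{-M},\rho_*)<w_0/3$.

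Put $\delta=M/n$, $s_0=-M$, $s_{n+1}=0$, and $s_k=-M+(k-1+\omega)\delta$ for $1\le k\le n$. Let $\nu_k=\mu_{s_k}$ for $k\le n$, and $\nu_{n+1}=\nu_n$. The average of $\delta\sum_{k=1}^{n+1}\cE(\nu_k)$ over $\omega\in(0,1)$ is $\int_{-M}^0\cE(\mu_s)ds+\int_{-\delta}^0\cE(\mu_s)ds$. So for large $n$ and a suitable $\omega$,
\begin{equation}
\sum_{k=0}^n\Big[\frac{d_2(\nu_k,\nu_{k+1})^2}{2(s_{k+1}-s_k)}+(s_{k+1}-s_k)\frac{\cE(\nu_k)+\cE(\nu_{k+1})}2\Big]\le\cA(\mu)+\frac43M+\varepsilon,
\label{poly}
\end{equation}
and the geodesic polygon through the $\nu_k$ stays within $\varepsilon$ of $\mu$. Put $K_0=2\max_k\cE(\nu_k)$.

Of each geodesic $(\rho_u)$ keep only the part $\eta\le u\le1-\eta$. Choose $\eta\le\varepsilon/M$ so small that the gaps at the corners are less than half the $w$ given by $(*)$ for $\varepsilon'=\varepsilon/n$. We also require that the first retained density has energy below $3/2$ and lies within $w_0/2$ of $\rho_*$.

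{\it Step 2: rigid motions.} By monotonicity of $\Theta$, the velocity $v_u$ of the geodesic is Lipschitz with constant $1/\eta$ on the retained part. Extend it to $\R^2$ with the same constant. Divide each retained part into equal steps of length $\Delta\le\theta\eta$, where $\theta=\varepsilon/M$. Then $\rho_{u+\Delta}=({\rm id}+\Delta v_u)_\#\rho_u$ and $\int|v_u|^2\rho_u=d_2(\rho_0,\rho_1)^2$.

For one step, take a large finite family of grid squares $Q$ of side $h$, with centers $c_Q$. Put $n_Q$ particles in $Q$, with $\sum n_Q=N$ and $n_Q/N$ asymptotically proportional to $\rho_u(Q)$. Shrink each square about its center by the factor $1-2\theta$, and translate it by $\Delta v_u(c_Q)$ at constant velocity. The Lipschitz bound keeps the squares a positive distance apart.

Let $\psi$ be the normalized symmetrization of the product of the Dirichlet ground states in the shrunken squares. By Lemma 2(a) and Jensen's inequality, its eigenvalue is at most
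$$
S\Big[2\pi(1-2\theta)^{-2}\int\rho_u^2+o_h(1)+o(1)\Big].
$$
Here $o_h(1)\to0$ as $h\to0$ and the family exhausts the plane. Both $\psi$ and its translate $\psi'$ at the end of the step have $\cQ\le K_0S$. In the very first step, $\cQ(\psi)\le2S$.

Let the step take a time $t$. Pass to the frames of the moving squares by the Cameron--Martin formula. The linear term in that formula is $o_h(1)S$, because each particle stays in its square. Bound the potential energy path by path, and apply (\ref{wait}) to the Dirichlet Laplacian in the squares. The kernel of the step, integrated over $\cG(\psi)\times\cG(\psi')$, is then at least
\begin{equation}
\exp\Big\{-S\Big[\frac{\Delta^2d_2(\rho_0,\rho_1)^2}{2t}+t\Big(\frac{\cE(\rho_u)}{(1-2\theta)^2}+O(\Delta)\Big)+o_h(1)+o(1)\Big]\Big\}.
\label{step}
\end{equation}
The constant in $O(\Delta)$ depends only on the polygon. Every configuration in $\cG(\psi)$ is within $d_2$-distance $o_h(1)+o(1)$ of $\rho_u$. The same holds for $\cG(\psi')$ and $\rho_{u+\Delta}$.

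{\it Step 3: concatenation.} Fix $\Delta$ small, and let $n'$ be the total number of steps. Then choose the squares so fine that all errors $o_h(1)$ in (\ref{step}) sum to less than $\varepsilon$, and that $(*)$ applies at every junction. Between consecutive steps of one geodesic we use it with $\varepsilon'=\varepsilon/n'$.

By Lemmas 3 and 5, $g_{-M}$ has mass at least $e^{-o(S)}\|g_{-M}\|_2$ on regular configurations within $w_0/4$ of $\rho_*$. Starting there, alternate connections and rigid steps. The connections take total time at most $3\varepsilon$ and have total weight at least $e^{-3\varepsilon S}$. Give the rigid steps the durations $\Delta(s_{k+1}-s_k)$, multiplied by a common factor $1+O(\varepsilon/M)$ that makes the total time equal to $M$.

All these paths lie in $O$ when $\varepsilon$ is small, since $\mu$ is uniformly continuous for $d_2$. By (\ref{convex}), (\ref{poly}) and (\ref{step}), their weight is at least
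$$
\|g_{-M}\|_2\exp\{-S(\cA(\mu)+\tfrac43M+C\varepsilon)\},
$$
where $C$ depends only on $\cA(\mu)$. Divide by (\ref{ratio}) and let $\varepsilon\to0$. This proves Theorem 2.

\section{DOUBLING OF THE RATE FUNCTION AND COULOMB INTERACTION}

\subsection{Transition from $2J$ to $J$}

Put $J(\rho)=\inf\{\cA(\mu):\mu_0=\rho\}$. Then
\begin{equation}
\tfrac12d_2(\rho,\rho_*)^2\le J(\rho)\le\cF(\rho).
\label{Jbounds}
\end{equation}
For the first bound, let $d(s)=d_2(\mu_s,\rho_*)$. The action is at least $\frac12\int(d'^2+d^2)\ge\frac12d(0)^2$. For the second, follow the geodesic from $\rho_*$ to $\rho$ with $u=e^s$, and use (\ref{convex}).

\stm{Theorem 3}{Assume (\ref{start}) and (\ref{range}), and fix $\vartheta\in(0,1]$. Conditionally on $\tau>T$, the rescaled empirical measure at time $t=\vartheta T$ satisfies a large deviation principle in ${\cal P}$ with speed $S$. Its rate function $I_\vartheta$ is nonincreasing in $\vartheta$, and
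\begin{equation}
I_1=J,\qquad (2-\vartheta)J\le I_\vartheta\le2J .
\label{double}
\end{equation}
In particular $I_\vartheta\to2J$ as $\vartheta\to0$.}

\pf The time $\vartheta T$ corresponds to $s=-\sigma$, where $\tanh\sigma=1-\vartheta$. The contraction principle gives the rate function $I_\vartheta=J+J_\sigma$. Here $J_\sigma(\rho)$ is the least action of a path of duration $\sigma$ that starts at $\rho$ and ends freely. It is nondecreasing in $\sigma$ and vanishes for $\sigma=0$. By time reversal, $J_\sigma\le J$. It remains to show that $J_\sigma\ge(\tanh\sigma)J$.

Take a path $(\mu_s)_{0\le s\le\sigma}$ of finite action starting at $\rho$, and put $j(s)=J(\mu_s)$. Running a segment in either direction, with its duration multiplied by $p>0$, gives
$$
|j(s)-j(s')|\le\int_s^{s'}\Big(\frac{\|v\|^2}{2p}+p\,\cF\Big).
$$
By (\ref{Jbounds}), $j$ is finite. Hence it is absolutely continuous, and almost everywhere $p|j'|\le\frac12\|v\|^2+p^2\cF$ for all $p>0$. Choose $p(s)=\tanh(\sigma-s)$ and use $j\le\cF$. Then
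$$
-(pj)'=(1-p^2)j-pj'\le\tfrac12\|v\|^2+\cF .
$$
Integration over $[0,\sigma]$ gives the claim. \done

The lower bound in (\ref{double}) is attained at every translate $\rho_*(\cdot-c)$. Indeed $J=|c|^2/2$ there by (\ref{Jbounds}), and the path of translates by $c\cosh(\sigma-s)/\cosh\sigma$ has action $(\tanh\sigma)|c|^2/2$. The factor $2-\vartheta$ equals $1+\alpha^2$, where $\alpha^2=1-t/T$ is the Pandey--Mehta parameter found for the line in \cite{KT02}.

\subsection{Long-range interaction}

\stm{Theorem 4}{Let $|z_0|<2$, and let $f\in C_c^\infty(\R^2)$ be nonzero with $\int f=0$. Put $\zeta(z)=\varepsilon f((z-z_0)/r)$. As $\varepsilon,r\to0$,
\begin{equation}
J(\rho_*+\zeta)\sim\frac1{2\sqrt{\pi\rho_*(z_0)}}\iint\frac{\zeta(z)\zeta(z')}{|z-z'|}\,dz\,dz' .
\label{Coulomb}
\end{equation}}

\pf Write $\bar\rho=\rho_*(z_0)$ and $c=\sqrt{4\pi\bar\rho}$. The right side of (\ref{Coulomb}) is $\varepsilon^2r^3{\cal C}$, where
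$$
{\cal C}=\sqrt{\pi/\bar\rho}\int\frac{|\hat f(k)|^2}{|k|}\frac{dk}{(2\pi)^2}.
$$
The double integrals below are over the half-space $(-\infty,0]\times\R^2$.

Let $P$ be a smooth compactly supported $\R^2$-valued field on this half-space with $-{\rm div}\,P(0,\cdot)=f$. The path $\rho_*-\varepsilon({\rm div}P)(s/r,(z-z_0)/r)$ has flux $\varepsilon\partial_sP$, evaluated at the same point. By (\ref{F}),
$$
\limsup\frac{J}{\varepsilon^2r^3}\le\iint\Big(\frac{|\partial_sP|^2}{2\bar\rho}+2\pi({\rm div}P)^2\Big).
$$
The right side equals ${\cal C}$ for $\hat P=ik|k|^{-2}\hat fe^{c|k|s}$, and this field is in $H^1$ because $\hat f(0)=0$. To approximate it by admissible fields, note that $f$ is the divergence of a compactly supported field. We can therefore make the boundary value compactly supported by adding a spatially divergence-free field. If that field is cut off slowly in $s$, the added cost is arbitrarily small. Approximation in $H^1$ with fixed boundary value then gives the upper bound.

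For the lower bound, let $u$ be smooth and compactly supported in the closed half-space, and put $V=\partial_su+\frac12|\nabla u|^2$. For any path ending at $\rho_*+\zeta$, the continuity equation and (\ref{F}) give
\begin{align*}
\cA(\mu)&\ge\langle u_0,\zeta\rangle-\int\Big(\tfrac12\langle|\nabla u|^2,\rho_*\rangle+\langle V,\mu_s-\rho_*\rangle-2\pi\|\mu_s-\rho_*\|_2^2\Big)ds\\
&\ge\langle u_0,\zeta\rangle-\int\Big(\tfrac12\langle|\nabla u|^2,\rho_*\rangle+\frac{\|V\|_2^2}{8\pi}\Big)ds .
\end{align*}
With $u=\varepsilon r\,\phi(s/r,(z-z_0)/r)$ we obtain
$$
\liminf\frac J{\varepsilon^2r^3}\ge\langle\phi_0,f\rangle-\iint\Big(\frac{\bar\rho}2|\nabla\phi|^2+\frac{(\partial_s\phi)^2}{8\pi}\Big).
$$
Let $\phi$ tend in $H^1$ to the function with transform $(c/\bar\rho)|k|^{-1}\hat fe^{c|k|s}$. The right side tends to ${\cal C}$. \done

\section{CONCLUDING REMARKS}

Three features of vicious walkers on the line persist for discs in the plane when $\log T\ll N\ll T^2$. The cloud spreads with the same function $\kappa(t)$. The rate function is halved at the end of the time interval. The contact repulsion produces a Coulomb interaction, which in both cases is that of one dimension more than the space in which the walkers move. None of these effects requires a determinant or a matrix model. The dimension enters through the energy density, which is proportional to $\rho^3$ on the line and to $\rho^2/L$ in the plane. Accordingly the semicircle is replaced by a paraboloid.

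Several cases are not covered. We have not treated lattice walks, or $N\to\infty$ with $N\ll\log T$. For $N$ of order $\log T$ we have found the survival probability but not the limiting density. Theorem 4 is a statement about the rate function. It suggests Gaussian density fluctuations whose variance doubles between $t\ll T$ and $t=T$, and this remains to be proved.

\appendix*
\section{PROOF OF THE CONNECTION LEMMA}

Constants may depend on $K$ and on the bound for $\hbar$, except in Step 4, where they are absolute.

{\it Step 1: separating close pairs.} Choose $N$ points $q_i$ in the unit square with mutual distances at least $1/(2\sqrt N)$. Label them so as to maximize $\sum x_i\cdot q_i$. Exchanging two labels shows that $(x_i-x_j)\cdot(q_i-q_j)\ge0$. Hence the lines $\gamma_i(t)=x_i+\ell t\,q_i$, $0\le t\le\ell^{-3}$, satisfy
$$
|\gamma_i-\gamma_j|\ge\max\{|x_i-x_j|,\ \ell t\,|q_i-q_j|\}.
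$$
Keep particle $i$ within $\min\{(\delta_i-b)/4,N^{-1/2}\}$ of $\gamma_i$. The distance between particles $i$ and $j$ then exceeds both $b$ and $\frac12|\gamma_i-\gamma_j|$. By (\ref{tube}) and (\ref{reg}), these paths have weight at least $e^{-CS/\ell}$.

Every particle moves by $o(1)$. The final configuration $\tilde x$ has mutual distances at least $d_0=\ell^{-2}/(4\sqrt N)$. It satisfies the first and third conditions in (\ref{reg}) with a larger constant, since no distance has been more than halved. Do the same from $x'$. As the kernel is symmetric, it suffices to prove (\ref{conn}) for any two such configurations $\tilde x,\tilde x'$, with a time that does not depend on them.

{\it Step 2: an uncrowded route.} Define
$$
\Gamma_r(x)=\max_i\sum_{j\ne i}\log_+\frac{40r}{|x_i-x_j|}.
$$
If all mutual distances are at least $d$, then $\Gamma_r\le C(r/d)^2$. Let $n\ge0$ be the least integer with $2^{-n}\le\max(\ell^{-2},\hbar^3)$, so that $n\le C\log(2+1/\hbar)$. For $0\le j\le n$ put
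$$
\lambda_j=2^{-j}\lambda,\qquad r_j=\hbar\lambda_j,\qquad h_j=\lambda_j^{5/4}.
$$

Partition the plane into squares of side $h_j$. Each contains at most $C(1+N\sqrt{h_j})$ points of $\tilde x$. Rearrange these points on a regular grid in the middle of their square, and call the result $x^{(j)}$. It is within $d_2$-distance $\sqrt2h_j$ of $\tilde x$, and
\begin{equation}
\Gamma_{r_j}(x^{(j)})\le C\frac{r_j^2(1+N\sqrt{h_j})}{h_j^2}=C\ell\Big(\frac{\lambda_j^{-1/2}}N+\lambda_j^{1/8}\Big)\le C\lambda^{1/8}\ell
\label{crowd}
\end{equation}
eventually, because $\lambda_j^{-1/2}\le C\lambda^{-1/2}N^{3/4}$.

The same final bound holds for $\Gamma_{r_n}(\tilde x)$. If $2^{-n}\le\ell^{-2}$, this quantity is at most $C(r_n/d_0)^2\le C\lambda^2\ell$. Otherwise $r_n\le\lambda\hbar^4$, and the third condition in (\ref{reg}) bounds it by
$$
C\int_{d_0}^{40r_n}(1+N\sqrt u)\,\frac{du}u\le C\log\ell+C\sqrt\lambda\,\ell .
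$$

Construct $x'^{(j)}$ from $\tilde x'$ in the same way, and follow the route
$$
\tilde x\to x^{(n)}\to\dots\to x^{(0)}\to x'^{(0)}\to\dots\to x'^{(n)}\to\tilde x' .
$$
A leg between levels $j$ and $j-1$ is given the radius $r_j$, and its $d_2$-length is at most $5h_j$. The outer legs have radius $r_n$ and length at most $5h_n$. The middle leg has radius $r_0$ and length at most $w+5h_0$.

On each leg, say from $y$ to $y'$, relabel $y'$ by the optimal quadratic matching and move the points linearly. As in Step 1, their distances at parameter $u$ are at least $\max\{(1-u)|y_i-y_j|,\,u|y'_i-y'_j|\}$. Therefore {\it two points that come within $7r$ during a leg are within $14r$ at one of its ends}.

Cut each leg into equal steps. Their number is its length bound divided by its radius, rounded up. Add an initial step without motion, and a final step from $\tilde x'$ to $\pi\tilde x'$, both of radius $r_n$. Here $\pi$ is any permutation that keeps each point in its square of a grid of side $r_n$.

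We obtain configurations $p^0=\tilde x,\dots,p^m=\pi\tilde x'$ and radii $R_1,\dots,R_m$. Consecutive radii differ by a factor at most $2$, and
\begin{equation}
|p^k-p^{k-1}|^2\le2NR_k^2,\qquad m\le C(n+1)+\frac C\hbar\Big(\lambda^{1/4}+\frac w\lambda\Big).
\label{count}
\end{equation}
Give step $k$ the duration $R_k^2/\hbar$. The total duration is at most $C\lambda$ and does not depend on the configurations.

{\it Step 3: random paths along the route.} For $0<k<m$, displace each $p^k_i$ by an independent uniform point of the disc of radius $R_k$. Interpolate linearly. On step $k$, add to each path an independent Brownian bridge of diffusivity $\hbar$, conditioned to stay within $R_k$ of $0$. By scaling, the conditioning event has a fixed positive probability. Each path stays within $3R_k$ of the route.

Let $A^k_{ij}$ be the event that discs $i$ and $j$ collide in step $k$. It is possible only if their routes come within $7R_k$. We show in Step 4 that then
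\begin{equation}
P(A_{ij}^k)\le\frac C\ell\quad(1<k<m),\qquad
P(A_{ij}^k)\le\frac C\ell\log\frac{40r_n}{d_{ij}}\quad(k=1,m),
\label{pair}
\end{equation}
where $d_{ij}$ is their distance in $p^0$ or in $p^m$, respectively. Since $\log(40/14)>1$, Step 2 gives $\sum_jP(A^k_{ij})\le C\lambda^{1/8}\le1/24$ for all $i$ and $k$, provided $\lambda_*$ is small.

The event $A_{ij}^k$ is independent of the family of all events that involve neither $i$ nor $j$, or that belong to steps at distance at least $2$. The remaining events, its neighbors, have total probability at most $1/4$. The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS16} states that if $P(A)\le x_A\prod_{B\sim A}(1-x_B)$ for all $A$, with $0\le x_A<1$, then no event occurs with probability at least $\prod_A(1-x_A)$. It applies with $x_A=2P(A)$. So there is no collision with probability at least $e^{-Nm}$.

{\it Step 4: proof of (\ref{pair}).} Remove the conditioning of the two bridges, at the price of a constant factor. Rescale the step to unit radius and unit duration. The difference $D(t)$ of the two paths is then a Brownian bridge from $a_0+\xi_0$ to $a_1+\xi_1$. The deterministic segment $a_t=(1-t)a_0+ta_1$ passes within $7$ of the origin. The variables $\xi_0,\xi_1$ are independent and bounded, with bounded densities, except that one of them vanishes when $k=1$ or $k=m$. A collision means $|D|\le\beta=b/R_k$. Since $r_n\ge\frac12\lambda\hbar\ell^{-2}$, we have $\beta\le e^{-\ell/3}$ eventually.

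Put $v=1+|a_1-a_0|$, and let ${\cal T}$ be the time that $D$ spends in the disc of radius $2\beta$. For $1<k<m$, the density of $D(t)$ at $z$ is at most $Ce^{-c|z-a_t|^2}$. Thus $E{\cal T}\le C\beta^2/v$.

For $k=1$, and for $k=m$ after time reversal, we have $\xi_0=0$, $v\le C$ and $4\beta\le|a_0|\le10$. The density in the small disc is at most $Ct^{-1}e^{-c|a_0|^2/t}$ for $t\le1/2$, and at most $C$ afterwards. Thus $E{\cal T}\le C\beta^2\log(40/|a_0|)$.

Suppose that the first collision occurs at a time $\sigma\le1/2$. Given the past and the endpoints, $D(\sigma+u)$ is Gaussian for $u\le1/4$. Its variance is of order $u$, and its mean has modulus at most $\beta+Cvu$. If $v\le\beta^{-1/2}$, it lies in the small disc with probability at least $c\beta^2/u$ for $\beta^2\le u\le\beta$. The conditional mean of ${\cal T}$ is then at least $c\beta^2\log(1/\beta)$, which gives (\ref{pair}).

If $v>\beta^{-1/2}$, the times $u\le c\min(\beta^2,\beta/v)$ alone contribute at least $c\min(\beta^2,\beta/v)$ to the conditional mean. The collision probability is then at most $C(1/v+\beta)\le C\sqrt\beta$, which again gives (\ref{pair}). Collisions after time $1/2$ are treated by time reversal.

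{\it Step 5: the kernel.} The product over the particles of the free transition densities in step $k$ is at least $R_k^{-2N}e^{-CN}$, by (\ref{count}). Integration over the displacement discs supplies a factor $(\pi R_k^2)^N$ for each $k<m$. Confining the bridges and avoiding collisions costs at most $e^{-CNm}$. Along all the paths used, the empirical measure stays within $w+C\lambda$ of $\mu_x$, so the potential costs at most $e^{-C\lambda S}$. Hence the kernel from $\tilde x$ to $\pi\tilde x'$ is at least
\begin{equation}
r_n^{-2N}e^{-CNm-C\lambda S}.
\label{onepi}
\end{equation}

There are $\prod_Qn_Q!$ admissible permutations, where $n_Q$ counts the points of $\tilde x'$ in the grid square $Q$ of side $r_n$. Let $\gamma(Q)$ be the standard Gaussian measure of $Q$. The multinomial theorem gives
$$
\frac{\prod_Qn_Q!}{N!}\ge\prod_Q\gamma(Q)^{n_Q}\ge(cr_n^2)^Ne^{-|\tilde x'|^2}\ge r_n^{2N}e^{-CN}.
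$$
Multiplying by (\ref{onepi}) and using (\ref{count}) proves Lemma 4.

\begin{thebibliography}{99}
\bibitem{Fis84} M. E. Fisher, J. Stat. Phys. {\bf 34}, 667 (1984).
\bibitem{KT02} M. Katori and H. Tanemura, Phys. Rev. E {\bf 66}, 011105 (2002); cond-mat/0203549.
\bibitem{PM83} A. Pandey and M. L. Mehta, Commun. Math. Phys. {\bf 87}, 449 (1983).
\bibitem{BG97} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields {\bf 108}, 517 (1997).
\bibitem{Nel88} D. R. Nelson, Phys. Rev. Lett. {\bf 60}, 1973 (1988).
\bibitem{MB93} S. Mukherji and S. M. Bhattacharjee, Phys. Rev. E {\bf 48}, 3427 (1993).
\bibitem{CK03} J. Cardy and M. Katori, J. Phys. A {\bf 36}, 609 (2003); cond-mat/0208228.
\bibitem{CMP10} J. T. Cox, M. Merle, and E. Perkins, Electron. J. Probab. {\bf 15}, 1190 (2010).
\bibitem{LTZ18} J. Lukins, R. Tribe, and O. Zaboronski, J. Appl. Probab. {\bf 55}, 1158 (2018); arXiv:1707.06250.
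\bibitem{Gau09} A. Gaudilli\`ere, Stoch. Proc. Appl. {\bf 119}, 775 (2009).
\bibitem{BW04} A. J. Bray and K. Winkler, J. Phys. A {\bf 37}, 5493 (2004); cond-mat/0403220.
\bibitem{PR97} L. P. Pitaevskii and A. Rosch, Phys. Rev. A {\bf 55}, R853 (1997).
\bibitem{LY01} E. H. Lieb and J. Yngvason, J. Stat. Phys. {\bf 103}, 509 (2001).
\bibitem{LSY01} E. H. Lieb, R. Seiringer, and J. Yngvason, Commun. Math. Phys. {\bf 224}, 17 (2001); cond-mat/0005026.
\bibitem{ABK06} S. Adams, J.-B. Bru, and W. K\"onig, Ann. Probab. {\bf 34}, 1370 (2006).
\bibitem{Mat94} A. Matytsin, Nucl. Phys. B {\bf 411}, 805 (1994).
\bibitem{GZ02} A. Guionnet and O. Zeitouni, J. Funct. Anal. {\bf 188}, 461 (2002).
\bibitem{RC67} L. Reatto and G. V. Chester, Phys. Rev. {\bf 155}, 88 (1967).
\bibitem{Dys57} F. J. Dyson, Phys. Rev. {\bf 106}, 20 (1957).
\bibitem{LL01} E. H. Lieb and M. Loss, {\it Analysis}, 2nd ed. (American Mathematical Society, Providence, 2001).
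\bibitem{McC97} R. J. McCann, Adv. Math. {\bf 128}, 153 (1997).
\bibitem{AGS08} L. Ambrosio, N. Gigli, and G. Savar\'e, {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. (Birkh\"auser, Basel, 2008), Chaps. 6--9.
\bibitem{DG87} D. A. Dawson and J. G\"artner, Stochastics {\bf 20}, 247 (1987).
\bibitem{AS16} N. Alon and J. H. Spencer, {\it The Probabilistic Method}, 4th ed. (Wiley, Hoboken, 2016).
\end{thebibliography}

\end{document}
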